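# Batched Greedy Least Squares Achieves $\tilde O(\sqrt T)$ Regret in Dynamic Pricing and Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy least squares fits a model to all past data and takes the action that is best for the fitted model. Without random contexts, it is the standard example of incomplete learning, and the known $\tilde O(\sqrt T)$ algorithms add forced experimentation, optimism or random sampling. We show that it is enough to refit less often. **B**atched **G**reedy **L**east **S**quares (BGLS) is deterministic and holds each greedy action for a batch of prescribed length. For linear bandits on the $d$-dimensional ball, it attains regret $(d\log T)^{3/2+o(1)}\sqrt T$ without any exploratory action. For pricing with linear demand, it attains $O(\sqrt T\log^{3/2}T)$ regret after $O(\log T)$ initial observations. The proof treats the noise of a batch as a Gaussian perturbation of the estimate, and uses a pole-placement invariant to show that these perturbations reach every poorly explored direction. We also prove that long batches are needed: with bounded batch lengths, the same bandit algorithm has linear regret already in dimension two.

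## 1 Introduction

The simplest way to act under uncertainty is to estimate the unknown parameter and behave as if the estimate were correct. This rule is called greedy, myopic or certainty equivalent. Its weakness is that a wrong estimate can recommend an action whose outcomes never contradict it. Pricing with linear demand and the linear bandit with a fixed action set are the canonical examples. In both, the optimal regret after $T$ rounds is of order $\sqrt T$ (Rusmevichientong and Tsitsiklis, 2010; Keskin and Zeevi, 2014). We ask whether a learner that only takes greedy actions can reach this rate.

**Greedy learning and its challenges:** Incomplete learning in pricing goes back to Rothschild (1974). Lai and Robbins (1982) showed that iterated least squares can settle on a wrong control with positive probability, and den Boer and Zwart (2014) showed the same for greedy pricing. Keskin and Zeevi (2018) study the phenomenon more generally and propose limiting the estimator's memory.

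**Deliberate exploration and its challenges:** The usual remedies force the actions to spread out (den Boer and Zwart, 2014; Keskin and Zeevi, 2014), act optimistically (Abbasi-Yadkori et al., 2011), or perturb the estimate at random (Abeille and Lazaric, 2017; Abeille et al., 2025). All of them keep choosing actions that the fitted model regards as inferior, which a seller may be unwilling to do.

**Restricted settings in which greedy learning works:** Positive results use one of two conditions. The first is a supply of diverse random contexts (Qiang and Bayati, 2016; Kannan et al., 2018; Bastani et al., 2021), which the batched greedy method of Ren and Zhou (2020) also needs. The second is that the outcomes of a suboptimal action reveal its suboptimality. Slivkins et al. (2025) show that this condition characterizes the success of greedy learning for finite reward structures. Vignola et al. (2026) use a related condition in degenerate linear quadratic control. Neither condition holds in our two problems.

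**Gaussian perturbations of a frozen policy:** Such perturbations also appear in the analysis of Thompson sampling for linear quadratic control by Kargin et al. (2022). They freeze a controller, reduce the sampled perturbation to a smaller Gaussian perturbation of its closed loop, and prove an anti-concentration bound that survives any plausible estimation error. Their algorithm also holds each policy for several steps. Our learner likewise holds its actions, but samples nothing. The only perturbation is the observation noise, and the holding time sets its size.

### Contributions

**1)** We prove that BGLS attains $\tilde O(\sqrt T)$ regret in both problems (Theorem 1). The bandit bound is uniform over the parameter and polynomial in $d$. To our knowledge, no sublinear bound was known for a full-memory greedy rule in either problem.

**2)** We show that the bandit guarantee can fail if either the long batches or the non-degenerate regularizer is removed (Theorem 2).

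*Table 1: Sources of exploration in algorithms with $\tilde O(\sqrt T)$ regret.*

| Work | Setting | Exploration | Regret |
|---|---|---|---|
| Keskin and Zeevi (2014) | Pricing | Forced dispersion | $\tilde O(\sqrt T)$ |
| Abbasi-Yadkori et al. (2011) | Linear bandit | Optimism | $\tilde O(d\sqrt T)$ |
| Abeille and Lazaric (2017) | Linear bandit | Sampling | $\tilde O(d^{3/2}\sqrt T)$ |
| Abeille et al. (2025) | Curved action sets | Sampling | $\tilde O(d\sqrt T)$ |
| Kannan et al. (2018) | Contextual bandit | Perturbed contexts | $\tilde O(\sqrt T)$ |
| **This work** | Pricing | None after $O(\log T)$ rounds | $\tilde O(\sqrt T)$ |
| **This work** | Ball | None | $\tilde O(d^{3/2+o(1)}\sqrt T)$ |

## 2 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_V^2=v^\top Vv$, and $\log^+=\max(\log,0)$. Fix $T\ge2$ and $\delta\in(0,1/2]$, and put
$$\Lambda=d\log(dT/\delta).$$
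The constant $C$ may change from line to line. It is absolute for the bandit. For pricing it depends on the true parameter and the price range.

For $A\in\mathbb R^{d\times d}$ and $\theta\in\mathbb R^d$, let $\Delta(A,\theta)=\det[\theta,A\theta,\dots,A^{d-1}\theta]$. The pair is *controllable* if $\Delta(A,\theta)\ne0$. Its *dual vector* is then the unique $\omega$ with
$$\omega^\top A^i\theta=0\quad(0\le i\le d-2),\qquad \omega^\top A^{d-1}\theta=1.$$

### 2.1 Setting

In each round the learner chooses $x\in\mathbb R^d$ and observes $y=\langle\theta_*,x\rangle+\eta$, where $\theta_*$ is fixed and unknown.

**Assumption 1 (Gaussian noise).** The noise variables are independent $\mathcal N(0,1)$.

**Assumption 2 (Decision problem).** One of the following holds.

- *Bandit.* Here $d\ge2$, the action set is the unit ball, the mean reward is $\langle\theta_*,x\rangle$, and $r:=\|\theta_*\|\le1$.
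- *Pricing.* Here $d=2$ and $x=(1,p)$ for a price $p\in[p_{\min},p_{\max}]\subset(0,\infty)$. The mean reward is $p(a_*+b_*p)$, where $\theta_*=(a_*,b_*)$, $b_*<0$, and $p_*=-a_*/(2b_*)\in(p_{\min},p_{\max})$.

A linear change of variables reduces any centered ellipsoid to the ball.

### 2.2 Finite-Time Learning Problem

The regret $R_T$ is $T$ times the optimal mean reward minus the sum of the mean rewards of the first $T$ actions.

In both problems, every action with a positive mean observation is self-confirming. A unit vector $x$ is optimal for the parameter $\langle\theta_*,x\rangle x$, which predicts its reward correctly. A price with positive mean demand is optimal for some demand line that predicts that demand correctly.

### 2.3 Learning the Parameter

Batch $j=0,1,\dots$ repeats an action $x_j$ for $\tau_j$ rounds. Let $\mathcal F_j$ be the history before it. From an initial pair $(V_0,\theta_0)$, recursive least squares computes
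$$V_{j+1}=V_j+\tau_jx_jx_j^\top,\qquad \theta_{j+1}=\theta_j+E_jV_{j+1}^{-1}x_j,\tag{1}$$
where $E_j$ is the sum of the residuals $y-\langle\theta_j,x_j\rangle$ over the batch. Given $\mathcal F_j$, the matrix $V_{j+1}$ is known and $E_j$ is Gaussian with variance $\tau_j$.

## 3 BGLS Framework

**Initialization.** For the bandit, we use ridge regression with penalty $\|\theta-\theta_0\|_{V_0}^2$, where
$$V_0=\operatorname{diag}(1,\dots,d),\qquad\theta_0=d^{-1/2}(1,\dots,1).$$
For pricing, we charge each of $p_{\min}$ and $p_{\max}$ for $n_0$ rounds. Then $V_0$ is the design matrix of these rounds and $\theta_0$ is their ordinary least squares estimate. These rounds keep the later greedy prices off the boundary of the price range.

**Greedy batches.** The remaining rounds are divided into stages. Stage $m=0,1,\dots$ consists of $L$ batches of length $4^m$.

> **Algorithm 1: BGLS**
>
> **Input:** an integer $L\ge1$ and $(V_0,\theta_0)$. For $j=0,1,\dots$:
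> 1. Let $x_j$ maximize the mean reward under $\theta_j$.
> 2. Play $x_j$ for $\tau_j=4^{\lfloor j/L\rfloor}$ rounds.
> 3. Update the estimate by (1).

## 4 Theoretical Analysis

**Theorem 1 (Regret of BGLS).** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-\delta$, for any given $L\ge1$.*

*(a) For the bandit,*
$$R_T\le\Lambda\sqrt{LT}\,\exp\Big(C\sqrt{\Lambda/L+\log(\Lambda L)}\Big).$$

*(b) For pricing, if $n_0\ge C\Lambda$,*
$$R_T\le Cn_0+\Lambda\sqrt{LT}\,\exp\Big(C\sqrt{\Lambda/L+1}\Big).$$

With $L=\lceil\Lambda\rceil$, the bounds are $\Lambda^{3/2+o(1)}\sqrt T$ and $O(n_0+\Lambda^{3/2}\sqrt T)$, and the model is refitted $O(\Lambda\log T)$ times. Taking $\delta=1/T$ gives the same bounds in expectation. Even $L=1$, for which the bandit algorithm needs no tuning, gives $T^{1/2+o(1)}$ for fixed $d$.

**Theorem 2 (Necessity of the design).** *Consider the bandit problem.*

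*(a) Suppose the initialization is replaced by an uncontrollable pair with $V_0\succ0$ and $\theta_0\neq0$, for example one with $V_0=I$. For any batch lengths, the regret is linear for every $\theta_*$ outside a proper subspace.*

*(b) Let $d=2$, keep the initialization, and use deterministic batch lengths with $\tau_j=O(1+\sum_{i<j}\tau_i)$. For almost every $\theta_*$, almost surely,*
$$\liminf_j\lambda_{\min}(V_j)/\sqrt{\tau_j}<\infty.$$
*If the lengths are bounded, then also $\liminf_TR_T/T>0$.*

### 4.1 Prior Work on Perturbed Estimates and Challenges

Faradonbeh et al. (2020) observe that the unfalsifiable estimates in linear quadratic control form a null set, and they inject noise to avoid it. Kargin et al. (2022) show that a Thompson sample is optimistic with constant probability. Both arguments use a fresh perturbation of full rank at every update.

The update (1) contains just one Gaussian variable, and it moves the estimate along $V_{j+1}^{-1}x_j$. A direction that the action ignores therefore receives no perturbation. As we show next, the noise acts multiplicatively.

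Roughly, the component of the estimate along an eigenvector with eigenvalue $\lambda$ is multiplied by $1+sZ$, where $Z\sim\mathcal N(0,1)$ and $s$ is proportional to $\sqrt{\tau_j}/\lambda$. The quantity $\mathbb E\log|1+sZ|$ is negative for small $s$ and close to $\log s$ for large $s$. This change of sign is familiar from the stability theory of stochastic difference schemes (Higham, 2000). It suggests that short batches suppress neglected directions and long batches amplify them.

Turning this into a proof has two difficulties. The eigenvectors rotate as data accumulate. Also, a component may shrink for a long time before its amplification begins.

### 4.2 Details of the Analysis

We assume $L<T$, $n_0\le T$ and $r>0$, since Theorem 1 is otherwise trivial. Let $M$ be the largest integer with $L(4^M-1)/3<T$, so that $4^M\le4T/L$. Stages $0,\dots,M$ last between $T$ and $6T$ rounds and contain $K=L(M+1)$ batches.

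The two problems share the form
$$x_j=J\theta_j/\rho_j.\tag{2}$$
For the bandit, $J=I$ and $\rho_j=\|\theta_j\|$. For pricing, write $\theta_j=(a_j,b_j)$ and take $J=\begin{pmatrix}0&2\\-1&0\end{pmatrix}$ and $\rho_j=2b_j$. Then (2) holds whenever $b_j<0$ and the greedy price is interior. Define
$$A_j=J^{-1}V_j,\qquad g_j=\tau_jx_j/\rho_j,\qquad c_j=E_j/\rho_j,\qquad f_j(z)=1+c_j/z.$$
Substituting (2) into (1) gives the closed-loop form
$$A_{j+1}=A_j+\theta_jg_j^\top,\qquad\theta_{j+1}=f_j(A_{j+1})\,\theta_j.\tag{3}$$
Let $\Delta_j$ and $\omega_j$ be the determinant and dual vector of $(A_j,\theta_j)$, and let $\chi_j(z)=\det(zI-A_j)$.

**Lemma 3 (Estimation error and regularity).** *There are $\beta=C\sqrt\Lambda\ge1$, $N=(dT/\delta)^C\ge\max(d,8T)$, and an event $\mathcal E$ of probability at least $1-3\delta/5$ on which:*

1. *$\|\theta_j-\theta_*\|_{V_j}\le\beta$ and (2) holds for all $j\le K$. For pricing, $|b_*|\le|\rho_j|\le3|b_*|$.*
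2. *$(A_0,\theta_0)$ is controllable and $\|\omega_0\|\le N$.*
3. *$\|A_j\|$, $\|A_j^{-1}\|$, $\|\theta_j\|$, $1/\|\theta_j\|$ and $\|g_j\|$ are at most $N$ for all $j\le K$.*
4. *$\operatorname{dist}(-c_j,\operatorname{spec}A_{j+1})\ge1/N$ for all $j<K$.*

The next lemma is the anti-concentration bound. The total effect of the estimation bias in the $E_j$ is an additive term of order $\Lambda$.

**Lemma 4 (Products of Gaussian factors).** *Let $\zeta_j\in\mathbb C$ be $\mathcal F_j$-measurable and put $s_j=|\zeta_j|\sqrt{\tau_j}$. Fix $i<k\le K$ and $\delta'\in(0,1)$. On $\mathcal E$, outside an event of probability $\delta'$,*
$$\sum_{j=i}^{k-1}\log|1+\zeta_jE_j|\ge\sum_{j=i}^{k-1}\big(\log^+s_j-C\min\{s_j,1\}\big)-C\Lambda-2\log\frac1{\delta'}.$$

## 5 Proof Outline of Self-Excitation

Theorem 1 follows from the fact that greedy batches excite every direction. For a sufficiently large constant $C_1$, set
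$$\log D=\begin{cases}C_1\sqrt{\Lambda/L+\log(\Lambda L)}&\text{(bandit)},\\ C_1\sqrt{\Lambda/L+1}&\text{(pricing)},\end{cases}\qquad \nu_m=\frac{2^m}{D}.$$

**Theorem 5 (Self-excitation).** *Let $\gamma_m=\min\{\nu_m^2/\beta^2,\nu_m/r\}$ for the bandit and $\gamma_m=\nu_m$ for pricing. With probability at least $1-\delta$, the event $\mathcal E$ holds and*
$$\lambda_{\min}(V_{mL})\ge\gamma_m\qquad\text{for all }m\le M.$$

### 5.1 A Surrogate for the Neglected Directions

The first equation in (3) is a state feedback on the single-input system $(A_j,\theta_j)$. The dual vector is the vector in Ackermann's pole-placement formula, and it is classical that feedback leaves it unchanged (Kailath, 1980).

**Lemma 6 (Invariance).** *Whenever (3) holds, $\Delta_{j+1}=\Delta_j\det f_j(A_{j+1})$. On $\mathcal E$, the pair $(A_j,\theta_j)$ is controllable for all $j\le K$, and*
$$\omega_j^\top(zI-A_j)^{-1}\theta_j=\frac1{\chi_j(z)},\qquad \omega_j^\top(zI-A_{j+1})^{-1}\theta_j=\frac1{\chi_{j+1}(z)}.\tag{4}$$
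*Moreover, $\omega_{j+1}^\top=\omega_j^\top f_j(A_{j+1})^{-1}$ for $j<K$.*

For the bandit, (4) shows that the coordinates of $\omega_j$ in the eigenbasis of $V_j$ are inversely proportional to those of $\theta_j$. A neglected direction thus appears as a large coordinate of $\omega_j$.

### 5.2 Bounding the Accumulated Neglect

Call $(i,z)$ *persistent up to $k$* if $0\le i<k$ and $z\in\mathbb C$ lies within $1/(2N^2)$ of $\operatorname{spec}A_{j+1}$ for every $i\le j<k$. The dual vector can become very large only near an eigenvalue that has stayed in place.

**Lemma 7 (Bounded dual vector).** *On $\mathcal E$, outside an event of probability $\delta/5$, every $1\le k\le K$ satisfies*
$$\log\|\omega_k\|\le C\Lambda+C\max_{(i,z)}\sum_{j=i}^{k-1}\min\Big\{1,\frac{\sqrt{\tau_j}}{|\rho_jz|}\Big\},$$
*where the maximum is over the pairs persistent up to $k$.*

### 5.3 A Monotone Potential for the Small Eigenvalues

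For the bandit and a threshold $\gamma>0$, define
$$U_j=\omega_j^\top(\gamma I-V_j)_+^{2d}\,\omega_j,\qquad X_j=\min\{|f_j(\lambda)|:\lambda\in\operatorname{spec}V_{j+1},\ \lambda<\gamma\},$$
with $\min\emptyset=\infty$. The power $2d$ ensures that the rotation of the eigenvectors never increases the potential.

**Lemma 8 (Monotone potential).** *On $\mathcal E$, $U_{j+1}\le X_j^{-2}U_j$ for $j<K$. If $j\le K$ and $\lambda_{\min}(V_j)\le\gamma/2$, then $U_j\ge N^{-2d}$.*

**Lemma 9 (Contraction).** *Fix $\gamma$, $i<k\le K$, $\delta'\in(0,1)$, and $s$ with $\log s\ge12\sqrt{\log(ed)}$. Outside an event of probability $\delta'$, if $\sqrt{\tau_j}\ge s\gamma\|\theta_j\|$ for all $i\le j<k$, then*
$$\sum_{j=i}^{k-1}\log X_j\ge\frac{k-i}4\log s-2\sqrt{\log(ed)}\,\log\frac1{\delta'}.$$

### 5.4 Final Bound

Suppose Theorem 5 first fails at stage $m$, and go back about $\log D$ stages. At that time Lemma 7 bounds the logarithm of the potential by $C\Lambda+CL\log(\Lambda LD)$. The following batches lower it by order $L\log^2D$. For our choice of $D$, this contradicts the lower bound in Lemma 8. For pricing, $1/|\Delta_j|$ serves as the potential.

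## 6 Conclusion and Future Directions

In two standard models of incomplete learning, greedy least squares attains $\tilde O(\sqrt T)$ regret once its actions are held for long enough. The bandit bound exceeds the minimax rate $d\sqrt T$ by a factor $d^{1/2+o(1)}$ and logarithms, and we do not know whether greedy batches must pay this factor. The proof uses Gaussian noise and the linear form (2). General smooth action sets and multi-product pricing do not have this form and remain open.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- M. Abeille, D. Janz and C. Pike-Burke. When and why randomised exploration works (in linear bandits). *ALT*, 2025.
- M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.
- H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
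- A. den Boer and B. Zwart. Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, 2014.
- M. K. S. Faradonbeh, A. Tewari and G. Michailidis. On adaptive linear-quadratic regulators. *Automatica*, 2020.
- D. J. Higham. Mean-square and asymptotic stability of the stochastic theta method. *SIAM J. Numer. Anal.*, 2000.
- T. Kailath. *Linear Systems*. Prentice-Hall, 1980.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.
- T. Kargin, S. Lale, K. Azizzadenesheli, A. Anandkumar and B. Hassibi. Thompson sampling achieves $\tilde O(\sqrt T)$ regret in linear quadratic control. *COLT*, 2022.
- N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Operations Research*, 2014.
- N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research*, 2018.
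- T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Adv. Appl. Math.*, 1982.
- S. Qiang and M. Bayati. Dynamic pricing with demand covariates. arXiv:1604.07463, 2016.
- Z. Ren and Z. Zhou. Dynamic batch learning in high-dimensional sparse linear contextual bandits. arXiv:2008.11918, 2020.
- M. Rothschild. A two-armed bandit theory of market pricing. *J. Econ. Theory*, 1974.
- P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Math. Oper. Res.*, 2010.
- A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv preprint, 2025.
- L. Vignola, M. Zeilinger and B. D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.

# Appendix

Appendix A proves Lemmas 3 and 4, and Appendix B proves Lemmas 6–9. Appendices C, D and E prove Theorems 5, 1 and 2, respectively.

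## A Estimation and Anti-Concentration

### A.1 Initialization

For the bandit, $V_0\succeq I$ and $\|\theta_0-\theta_*\|_{V_0}^2\le4d$. The pair $(V_0,\theta_0)$ is controllable by the Vandermonde formula. Its dual vector has coordinates $\sqrt d/\prod_{l\ne i}(i-l)$, so $\|\omega_0\|\le d$.

For pricing, $V_0\succeq(n_0/C)I\succeq I$ and $\theta_0\sim\mathcal N(\theta_*,V_0^{-1})$. Hence $\|\theta_0-\theta_*\|_{V_0}^2\le2\log(10/\delta)$ except with probability $\delta/10$. If $m_1$ and $m_2$ are the mean and mean square of the two initial prices, then
$$\Delta_0=n_0(a_0^2+3m_1a_0b_0+2m_2b_0^2).$$
Given $b_0$, the variable $a_0$ is Gaussian with variance $1/(2n_0)$. The inequality $|\Delta_0|\le v^2$ forces $a_0$ to lie within $v/\sqrt{n_0}$ of one of two complex roots, which has probability at most $3v$. Thus $|\Delta_0|\ge(\delta/30)^2$ except with probability $\delta/10$.

Let $\mathcal E_0\in\mathcal F_0$ be the event that these bounds hold. In both problems, $\mathbb P(\mathcal E_0)\ge1-\delta/5$.

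### A.2 A reference measure

We use the method of mixtures, as in Abbasi-Yadkori et al. (2011). Condition on $\mathcal F_0$, and let $\mathbb Q$ be the law of the process when the parameter is drawn from $\mathcal N(\theta_0,V_0^{-1})$. Its posterior after $j$ batches is $\mathcal N(\theta_j,V_j^{-1})$. Therefore, under $\mathbb Q$,
$$E_j\mid\mathcal F_j\sim\mathcal N(0,\tau_jv_j),\qquad v_j:=1+\tau_jx_j^\top V_j^{-1}x_j=\frac{\det V_{j+1}}{\det V_j}.\tag{5}$$
By Bayes' rule, the likelihood ratio is the posterior density at $\theta_*$ divided by the prior density:
$$\frac{d\mathbb P}{d\mathbb Q}\Big|_{\mathcal F_j}=\sqrt{\frac{\det V_j}{\det V_0}}\exp\Big(\tfrac12\|\theta_0-\theta_*\|_{V_0}^2-\tfrac12\|\theta_j-\theta_*\|_{V_j}^2\Big).\tag{6}$$
The actions are bounded and $V_0\succeq I$, so $\log(\det V_K/\det V_0)\le C\Lambda$. On $\mathcal E_0$, the ratio (6) is thus at most $e^{C\Lambda}$ for $j\le K$.

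### A.3 Proof of Lemma 3

The reciprocal of (6) is a nonnegative $\mathbb P$-martingale with mean one. By Ville's inequality, it stays below $5/\delta$ except with probability $\delta/5$. On $\mathcal E_0$, this gives $\|\theta_j-\theta_*\|_{V_j}\le\beta$ for all $j\le K$.

For pricing, it follows that $\|\theta_j-\theta_*\|^2\le C\Lambda/n_0$. When $n_0/\Lambda$ is large enough, $|b_j-b_*|\le|b_*|/2$ and all greedy prices are interior. This proves items 1 and 3. In dimension two,
$$\|\omega_j\|=\|\theta_j\|/|\Delta_j|,\tag{7}$$
so item 2 follows from Appendix A.1.

For the bandit, $\|\theta_j\|\le1+\beta$ and $I\preceq V_j\preceq(d+6T)I$. Also $\|\theta_{j+1}\|\ge|x_j^\top\theta_{j+1}|$. By (1), $x_j^\top\theta_{j+1}$ is conditionally Gaussian with standard deviation at least $1/(d+6T)$. Hence all $\theta_j$ are nonzero almost surely. Except with probability $\delta/10$, they satisfy $\|\theta_j\|\ge\delta/(10K(d+6T))$ for $j\le K$. This proves items 1–3.

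Finally, $E_j$ has conditional density at most $1/2$, and $\rho_j$ and $A_{j+1}$ are $\mathcal F_j$-measurable. Except with probability $\delta/10$, we therefore have $|E_j+\rho_j\lambda|\ge\delta/(10dK)$ for all $j<K$ and all $\lambda\in\operatorname{spec}A_{j+1}$. Dividing by $|\rho_j|\le C\beta$ gives item 4. ∎

### A.4 Proof of Lemma 4

Let $Z\sim\mathcal N(0,1)$, $\zeta\in\mathbb C$ and $s=|\zeta|$. We first show that
$$\mathbb E|1+\zeta Z|^{-1/2}\le e^{-\varphi(s)/2},\qquad\varphi(s):=\log^+s-C\min\{s,1\}.\tag{8}$$
The case $s=0$ is trivial. Otherwise $|1+\zeta Z|\ge s|Z+a|$ with $a=\operatorname{Re}(1/\zeta)$. Splitting at $|Z+a|=1$ gives $\mathbb E|Z+a|^{-1/2}\le4/\sqrt{2\pi}+1\le3$, which proves (8) for $s\ge1$.

Let $s<1$. On $\{|Z|\le1/(2s)\}$ we have $|1+\zeta Z|^{-1/2}\le1+s|Z|$. By the same splitting, the complement contributes at most $4s^{-1/2}e^{-1/(8s^2)}\le Cs$. This completes the proof of (8).

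By (5) and (8), the product
$$\prod_{j=i}^{k-1}|1+\zeta_jE_j|^{-1/2}\exp\big(\varphi(s_j\sqrt{v_j})/2\big)$$
has $\mathbb Q$-expectation at most one. Markov's inequality and (6) show that, on $\mathcal E_0$, it exceeds $e^{C\Lambda}/\delta'$ with $\mathbb P$-probability at most $\delta'$. Moreover,
$$\varphi(s_j\sqrt{v_j})\ge\log^+s_j-C\min\{s_j,1\}-C\,\mathbf 1\{v_j>2\}.$$
Since $\sum_{j<K}\log v_j\le C\Lambda$, at most $C\Lambda$ indices have $v_j>2$. Taking logarithms proves the lemma. ∎

## B The Dual Vector

### B.1 Proof of Lemma 6

By induction on $i$, the vector $A_{j+1}^i\theta_j-A_j^i\theta_j$ lies in the span of $\theta_j,\dots,A_j^{i-1}\theta_j$. Hence $(A_{j+1},\theta_j)$ has the same determinant and dual vector as $(A_j,\theta_j)$.

Since $f_j(A_{j+1})$ commutes with $A_{j+1}$, we have $A_{j+1}^i\theta_{j+1}=f_j(A_{j+1})A_{j+1}^i\theta_j$. This gives the formula for $\Delta_{j+1}$. On $\mathcal E$ the matrix $f_j(A_{j+1})$ is invertible, so controllability propagates and the formula for $\omega_{j+1}$ follows.

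For any controllable $(A,\theta)$ with dual vector $\omega$, the function $\det(zI-A)\,\omega^\top(zI-A)^{-1}\theta$ is a polynomial. Expanding the resolvent at infinity shows that it tends to one. It is therefore identically one, which proves (4). ∎

### B.2 Proof of Lemma 7

Work on $\mathcal E$. Put $\varepsilon=1/(4N^2)$ and $\mathbb L=\varepsilon(\mathbb Z+\mathrm i\mathbb Z)$.

*Step 1: a tiling that avoids the spectra.* The matrices $A_0,\dots,A_k$ have at most $N^2$ eigenvalues in total. Modulo $\varepsilon$, their real parts leave a gap of length at least $\varepsilon/N^2$, and so do their imaginary parts. We can therefore tile $\mathbb C$ by squares of side $\varepsilon$ whose edges are at distance at least $\varepsilon/(2N^2)$ from all these eigenvalues.

Let $S$ be a tile containing an eigenvalue of $A_k$. The inequality $\|B^{-1}\|\le\|B\|^{d-1}/|\det B|$ gives
$$|\chi_j(z)|^{-1}\le e^{C\Lambda},\qquad\|(zI-A_j)^{-1}\|\le e^{C\Lambda}\qquad(z\in\partial S,\ j\le k).\tag{9}$$

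*Step 2: the history of a tile.* Let $i\ge0$ be the least index such that $S$ meets $\operatorname{spec}A_{j+1}$ for every $i\le j<k$. Then either $i=0$ or $S$ contains no eigenvalue of $A_i$. Choose $z_S\in S\cap\mathbb L$. Every pair $(j,z_S)$ with $i\le j<k$ is persistent up to $k$.

For these $j$, Lemma 3 places the pole and the zero of $f_j$ at distance at least $1/(2N)$ from $S$. Thus $|f_j(z_S)/f_j(z)|\le(1+1/N)^2$ on $S$. The functions $h_j=\prod_{l=j}^{k-1}1/f_l$, with $h_k=1$, are holomorphic near $S$. Since $k\le N$, they satisfy
$$\sup_S|h_j|\le e^2|h_j(z_S)|.\tag{10}$$

*Step 3: telescoping.* Write
$$h^S(A)=\frac1{2\pi\mathrm i}\oint_{\partial S}h(z)(zI-A)^{-1}dz.$$
Lemma 6 gives $\omega_{j+1}^\top h_{j+1}^S(A_{j+1})=\omega_j^\top h_j^S(A_{j+1})$. The resolvent identity and (4) give
$$\omega_j^\top\big[(zI-A_{j+1})^{-1}-(zI-A_j)^{-1}\big]=\frac{g_j^\top(zI-A_{j+1})^{-1}}{\chi_j(z)}.\tag{11}$$
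The right side does not involve $\omega_j$. Summing over $j$ yields
$$\omega_k^\top h_k^S(A_k)=\omega_i^\top h_i^S(A_i)+\sum_{j=i}^{k-1}\frac1{2\pi\mathrm i}\oint_{\partial S}h_j(z)\frac{g_j^\top(zI-A_{j+1})^{-1}}{\chi_j(z)}\,dz.$$
The first term vanishes if $i>0$. If $i=0$, we use $\|\omega_0\|\le N$.

The matrices $h_k^S(A_k)$ are spectral projectors, and they sum to $I$ over at most $d$ tiles. By (9) and (10),
$$\|\omega_k\|\le e^{C\Lambda}\max_{(i,z)}\prod_{j=i}^{k-1}|f_j(z)|^{-1},$$
where the maximum is over persistent pairs with $z\in\mathbb L$. Such points satisfy $0<|z|\le2N$.

*Step 4: a union bound.* There are at most $CN^8$ triples $(i,k,z)$ with $i<k\le K$, $z\in\mathbb L$ and $0<|z|\le2N$. Apply Lemma 4 to each, with $\delta'=\delta/(5CN^8)$ and $\zeta_j=1/(\rho_jz)$, taking $\zeta_j=0$ if $\rho_j=0$. Dropping the terms $\log^+s_j$ proves the lemma. ∎

### B.3 Proof of Lemma 8

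Here $A_j=V_j$ is symmetric and $g_j=\kappa\theta_j$, where $\kappa=\tau_j/\|\theta_j\|^2>0$. Multiply (11) on the right by $\omega_j$ and use (4):
$$\omega_j^\top\big[(zI-V_{j+1})^{-1}-(zI-V_j)^{-1}\big]\omega_j=\frac{\kappa}{\chi_j(z)\chi_{j+1}(z)}.$$
Let $\xi_1,\dots,\xi_{2d}$ be the eigenvalues of $V_j$ and $V_{j+1}$. Integrating against a polynomial $\psi$ around a large circle gives
$$\omega_j^\top\big[\psi(V_{j+1})-\psi(V_j)\big]\omega_j=\kappa\,\psi[\xi_1,\dots,\xi_{2d}],\tag{12}$$
where the last factor is the divided difference of order $2d-1$.

For $\psi\in C^{2d-1}$, this divided difference equals $\psi^{(2d-1)}(\xi)/(2d-1)!$ at some point $\xi$ in the convex hull of the nodes. Approximation by polynomials therefore extends (12) to all such $\psi$.

Take $\psi(\lambda)=(\gamma-\lambda)_+^{2d}$. Then $\psi^{(2d-1)}(\lambda)=-(2d)!\,(\gamma-\lambda)_+\le0$, so (12) is nonpositive. By Lemma 6,
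$$U_{j+1}=\omega_j^\top\psi(V_{j+1})f_j(V_{j+1})^{-2}\omega_j\le X_j^{-2}\,\omega_j^\top\psi(V_{j+1})\omega_j\le X_j^{-2}U_j.$$

For the lower bound, let $w$ be a unit eigenvector for $\lambda=\lambda_{\min}(V_j)$. Controllability makes this eigenvalue simple. Taking the residue in (4) gives $(\omega_j^\top w)(w^\top\theta_j)=1/\chi_j'(\lambda)$, so $|\omega_j^\top w|\ge N^{-d}$. If $\lambda\le\gamma/2$, then $\gamma-\lambda\ge\lambda\ge1$, and hence $U_j\ge N^{-2d}$. ∎

### B.4 Proof of Lemma 9

Call batch $j$ *long* if $\sqrt{\tau_j}\ge s\gamma\|\theta_j\|$. This condition is $\mathcal F_j$-measurable. In a long batch, $-c_j/\gamma$ has conditional density at most $1/(2s)$. The variable $X_j$ is at least the distance from $-c_j/\gamma$ to an $\mathcal F_j$-measurable set of at most $d$ points in $[0,1]$. Hence
$$\mathbb P(X_j\le v\mid\mathcal F_j)\le\min\{dv,1+v\}/s.$$

Set $\alpha=1/(2\sqrt{\log(ed)})\le1/2$. The assumption on $s$ gives $d^\alpha\le s^{1/4}$ and $s^{\alpha/4}\ge4$. Splitting at $X_j=\sqrt s$ and $X_j=1/d$,
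$$\mathbb E[X_j^{-\alpha}\mid\mathcal F_j]\le s^{-\alpha/2}+\frac{2d^\alpha}{\sqrt s}+\frac{\alpha d}{s}\int_0^{1/d}v^{-\alpha}\,\mathrm dv\le s^{-\alpha/2}+3s^{-1/4}\le s^{-\alpha/4}.$$
The product of $X_j^{-\alpha}s^{\alpha/4}$ over the long batches in $[i,k)$ therefore has expectation at most one. Markov's inequality finishes the proof. ∎

## C Self-Excitation, Proof of Theorem 5

Let $q=\lfloor\frac14\log_2D\rfloor$. For large $C_1$ we have $q\ge\frac18\log_2D\ge1$, and always $4^q\le\sqrt D$. The constants $C$ below do not depend on $C_1$.

We work on $\mathcal E$ and on the event of Lemma 7. For each $m\le M$ we make at most two further applications of Lemma 4 or Lemma 9, each with $\delta'=\delta/(10K)$. The total failure probability is at most $\delta$.

We use induction on $m$. If $2^m\le D$, then $\gamma_m\le1\le\lambda_{\min}(V_{mL})$. Otherwise $m>q$. Assume the claim for all earlier stages, put $k_0=(m-q)L$ and $k=mL$, and suppose that
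$$\lambda_{\min}(V_k)<\gamma_m.\tag{13}$$

### C.1 Bandit

The sequence $\gamma_u$ is increasing and satisfies $\gamma_{u+1}\le4\gamma_u$. For a batch $j$ in a stage $u<m$, the induction hypothesis gives
$$\|\theta_j\|\le r+\beta/\sqrt{\gamma_u}\le2\nu_u/\gamma_u.\tag{14}$$
The last step uses $\gamma_u\le\nu_u/r$ and $\gamma_u\le\nu_u^2/\beta^2$.

*Step 1: the dual vector at time $k_0$.* Let $(i,z)$ be persistent up to $k_0$. Then $z$ is close to an eigenvalue of $V_{k_0}$, so $|z|\ge\gamma_{m-q}/2$. Call a stage $u<m-q$ *late* if $\nu_u\ge4\beta^2/r$, and *early* otherwise.

In a late stage, $\gamma_u=\nu_u/r\ge4\beta^2/r^2$, so $\|\theta_j\|\ge r/2$. Also $\gamma_{m-q}=\nu_{m-q}/r$. Therefore
$$\frac{\sqrt{\tau_j}}{|\rho_jz|}\le4D\,2^{u-(m-q)}.$$
The late stages thus contribute at most $CL\log D$ to the sum in Lemma 7.

Now suppose $j\in[i,k_0)$ lies in an early stage $u$, and let $\bar u$ be the last early stage. Persistence gives $|z|\le\|V_{j+1}\|+1\le3dL4^u$. Consequently,
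$$\frac{\nu_{\bar u}^2}{4\beta^2}\le\gamma_{\bar u}\le\gamma_{m-q}\le6dL4^u,$$
that is, $4^{\bar u-u}\le24dLD^2\beta^2$. So at most $C\log(\Lambda LD)$ early stages meet $[i,k_0)$, and each contributes at most $L$. Lemma 7 gives
$$\log\|\omega_{k_0}\|\le C\Lambda+CL\log(\Lambda LD).\tag{15}$$

*Step 2: contraction from $k_0$ to $k$.* Take $\gamma=2\gamma_m\le N$. If $j\in[k_0,k)$ lies in stage $u$, then (14) gives
$$\frac{\sqrt{\tau_j}}{\gamma\|\theta_j\|}\ge\frac{D\gamma_u}{4\gamma_m}\ge\frac{\sqrt D}4=:s.$$
For large $C_1$, this $s$ satisfies the condition of Lemma 9. By (13), Lemma 8, Lemma 9 and the bound $U_{k_0}\le\gamma^{2d}\|\omega_{k_0}\|^2$,
$$-2d\log N\le\log U_k\le C\Lambda+2\log\|\omega_{k_0}\|-\frac{Lq}2\log\frac{\sqrt D}4.$$
With (15), this implies
$$\log^2D\le C\big(\Lambda/L+\log(\Lambda L)+\log D\big),$$
which is false for large $C_1$.

### C.2 Pricing

Since $\|J\|=2$, every eigenvalue of $A_j$ has modulus at least $\lambda_{\min}(V_j)/2$. In the other direction, the off-diagonal entry of $V_j$ is the sum of the past prices, so
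$$|\operatorname{tr}A_j^{-1}|=\frac{(V_j)_{12}}{\det V_j}\ge\frac{p_{\min}}{1+p_{\max}^2}\cdot\frac{\operatorname{tr}V_j}{\det V_j}\ge\frac1{C\lambda_{\min}(V_j)}.$$
Thus some eigenvalue of $A_j$ has modulus at most $C\lambda_{\min}(V_j)$.

*Step 1.* If $(i,z)$ is persistent up to $k_0$, then $|z|\ge\nu_{m-q}/4$. In stage $u$ we get $\sqrt{\tau_j}/|\rho_jz|\le CD2^{u-(m-q)}$. Lemma 7 and (7) give
$$\log|\Delta_{k_0}|\ge-C\Lambda-CL\log D.$$

*Step 2.* Let $\lambda_j^{(1)}$ and $\lambda_j^{(2)}$ be the eigenvalues of $A_{j+1}$, ordered by increasing modulus. They are $\mathcal F_j$-measurable, and Lemma 6 gives $\Delta_{j+1}=\Delta_jf_j(\lambda_j^{(1)})f_j(\lambda_j^{(2)})$.

For $k_0\le j<k$, (13) implies $|\lambda_j^{(1)}|\le C\nu_m$, and hence $\sqrt{\tau_j}/|\rho_j\lambda_j^{(1)}|\ge\sqrt D/C$. Applying Lemma 4 with $\zeta_j=1/(\rho_j\lambda_j^{(l)})$ for $l=1,2$ yields
$$\log|\Delta_k|\ge\log|\Delta_{k_0}|+Lq\big(\tfrac12\log D-C\big)-C\Lambda.$$
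But $|\Delta_k|\le\|A_k\|\|\theta_k\|^2\le N^3$. Hence $\log^2D\le C(\Lambda/L+\log D)$, which is false for large $C_1$. ∎

## D Regret Analysis, Proof of Theorem 1

Work on the event of Theorem 5, and let batch $j$ lie in stage $m\le M$. Then $\|\theta_j-\theta_*\|^2\le\beta^2/\gamma_m$.

For the bandit, $\|x_j-\theta_*/r\|\le2\|\theta_j-\theta_*\|/r$. The regret in one round is therefore
$$\frac r2\|x_j-\theta_*/r\|^2\le2\min\Big\{r,\frac{\beta^2}{r\gamma_m}\Big\}\le\frac{2\beta^2}{\nu_m}.$$
For the last step, use the first entry of the minimum if $\nu_m\le\beta^2/r$, and the second otherwise. Summing over the stages,
$$R_T\le\sum_{m=0}^ML4^m\cdot2\beta^2D2^{-m}\le8\beta^2D\sqrt{LT}.$$

For pricing, the regret in one round is
$$|b_*|(p_j-p_*)^2\le C\|\theta_j-\theta_*\|^2\le C\beta^2/\nu_m.$$
The same sum applies, and the initial rounds add $Cn_0$. Substituting $\beta$ and $D$ proves both bounds. ∎

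## E Necessity, Proof of Theorem 2

**(a)** Let $W$ be the span of the vectors $V_0^i\theta_0$ for $i\ge0$. It is a proper subspace invariant under $V_0$. By (3) and induction, $W$ is invariant under every $V_j$ and contains every $\theta_j$. All actions lie in $W$, so if $\theta_*\notin W$, every round has regret at least a fixed positive constant.

**(b)** Draw $\theta_*$ from $\mathcal N(\theta_0,V_0^{-1})$ and work under the joint law $\mathbb Q$. By Fubini's theorem, a $\mathbb Q$-almost sure statement holds almost surely for almost every fixed $\theta_*$.

The matrices $V_j^{-1}$ decrease to a limit $\Sigma$. By martingale convergence, $\theta_j\to\theta_\infty$, and the posterior given the whole history is $\mathcal N(\theta_\infty,\Sigma)$. Write $t_j=\sum_{i<j}\tau_i$, and let $\lambda_{1,j}\le\lambda_{2,j}$ be the eigenvalues of $V_j$. The larger one is of order $1+t_j$.

Let $\mathcal G$ be the event that $\lambda_{1,j}/\sqrt{\tau_j}\to\infty$. On $\mathcal G$ we have $\Sigma=0$, so $\theta_j\to\theta_*\ne0$. By (5) and Lemma 6,
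$$\Delta_{j+1}=\Delta_j(1+s_{1,j}Z_j)(1+s_{2,j}Z_j),\qquad s_{l,j}^2=\frac{\tau_jv_j}{\|\theta_j\|^2\lambda_{l,j+1}^2},$$
where $Z_j$ is conditionally standard normal. The condition on the batch lengths gives $v_j=O(\lambda_{1,j+1}/\lambda_{1,j})$. Thus $s_{2,j}\le s_{1,j}\to0$ on $\mathcal G$.

Since $\mathbb E|1+sZ|^{1/2}=1-s^2/8+o(s^2)$, there is $s_*>0$ such that this expectation is at most one for $s\le s_*$. By Cauchy–Schwarz, the product of $|(1+s_{1,j}Z_j)(1+s_{2,j}Z_j)|^{1/4}$ over the batches with $s_{1,j}\le s_*$ is a nonnegative supermartingale, and hence is almost surely bounded. On $\mathcal G$ it omits only finitely many batches, so $\sup_j|\Delta_j|<\infty$.

Let $(e_{1,j},e_{2,j})$ be the coordinates of $x_j$ in the eigenbasis of $V_j$. Then
$$|\Delta_j|=\|\theta_j\|^2\,|e_{1,j}e_{2,j}|\,(\lambda_{2,j}-\lambda_{1,j}).$$
On $\mathcal G$ we have $x_j\to x_*:=\theta_*/\|\theta_*\|$ and $V_j/t_j\to x_*x_*^\top$. Hence $|e_{2,j}|\to1$ and $\lambda_{2,j}-\lambda_{1,j}\sim t_j$, which forces $e_{1,j}=O(1/t_j)$. Therefore
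$$\lambda_{1,j+1}-\lambda_{1,j}\le\tau_je_{1,j}^2=O(\tau_j/t_j^2).$$
The right side is summable, which contradicts $\lambda_{1,j}\to\infty$. So $\mathbb Q(\mathcal G)=0$, proving the first claim.

If the batch lengths are bounded, the nondecreasing sequence $\lambda_{1,j}$ is therefore bounded, and $\Sigma\ne0$. Let $w$ be a unit eigenvector of $\Sigma$ with eigenvalue $\sigma>0$. From $V_j^{-1}\succeq\sigma ww^\top$ we get $w^\top V_jw\le1/\sigma$, and hence $\langle w,x_j\rangle\to0$. The variable $\langle w,\theta_*\rangle$ has positive posterior variance, so it is almost surely nonzero. It follows that
$$\limsup_j\langle\theta_*,x_j\rangle\le\sqrt{\|\theta_*\|^2-\langle w,\theta_*\rangle^2}<\|\theta_*\|,$$
and the regret is linear. ∎
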